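\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calF{\mathcal{F}}
\def\calE{\mathcal{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Depth-Free Spectral Learning of HMMs\\ with Tree-Structured Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hidden Markov models whose hidden state consists of $D$ variables, each with $m$ values, coupled along a known tree of depth $d$. Zhang, Song, Chen and Chaudhuri gave a spectral algorithm for this model whose time and sample complexity are exponential in $d$.

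We remove the dependence on the depth. Our algorithm recovers the parameters from $O(\kappa^2\epsilon^{-2}\log(D/\delta))$ samples in time linear in the size of the data, where $\kappa$ is a local condition number that involves only a node, its parent and its grandparent. Its assumptions are strictly weaker than the earlier ones. On every model covered by the earlier theorem, its sample bound is smaller by a factor $\Omega(m^{2d-4})$. For binary models we prove a lower bound that matches in $D$, $\delta$, $\epsilon$ and the two local non-degeneracy parameters simultaneously. Finally, the algorithm also learns from one long sequence, with no stationarity assumption and no dependence on a mixing time.
\end{abstract}

\section{Introduction}

In this paper, we show that hidden Markov models with tree-structured hidden states (THS-HMMs) can be learned efficiently on trees of any depth. The model comes from comparative epigenomics~\cite{BWX13}. Each node of a known tree is a cell type with its own hidden sequence and its own observed sequence. The hidden state of a node depends on its previous state and on the current state of its parent. The task is to recover every node's observation and transition matrices.

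Viewed as an ordinary HMM, the model has $m^D$ states. Zhang, Song, Chen and Chaudhuri~\cite{ZSCC15} noticed that each root-to-node path is itself an HMM, which brings the number down to $m^d$. Their algorithm inverts an $m^d\times m^d$ empirical matrix, so it is not even defined with fewer than $m^d$ samples. Their sample bound is at least of order $m^{6d}$, however well conditioned the individual nodes are. One cannot simply shorten the path: a piece of it that omits the root is in general not a Markov chain.

Our algorithm uses no Markov sub-chain. It rests on three ideas. The first is a {\em Skewed Window}: we read a node, its parent and its grandparent at staggered times. The second is a {\em Local Regression} inside this window, in which the influence of the rest of the tree cancels exactly. The third is {\em Slicing}: the regression operator splits into commuting $m\times m$ matrices whose common eigenvectors give the node's observation matrix. Slicing needs only the range of the parent's observation matrix, and not its columns. So the nodes are learned in parallel, and errors do not accumulate down the tree.

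The resulting guarantee (Theorem~\ref{thm:main}) does not involve $d$. We prove that it improves the main theorem of~\cite{ZSCC15} model by model (Theorem~\ref{thm:compare}). We also extend it to a single sequence (Theorem~\ref{thm:single}); this is the setting of the experiments in~\cite{ZSCC15}, but not of the theory there. Finally we give a matching lower bound for binary models (Theorem~\ref{thm:lower}).

\subsection{Related Work}

The closest work is~\cite{ZSCC15}, which to our knowledge has the best previous guarantee for this model. We borrow its Product Projections technique, which compresses a moment tensor one node at a time.

Recovering hidden-variable models by diagonalizing a ratio of moment matrices goes back to~\cite{LRA93,Chang96}, and finite sample analyses appear in~\cite{MR06,AHK12}. Random complex combinations are used for joint diagonalization in~\cite{HKP24}. Our regression operator is a local relative of the observable operators of~\cite{HKZ12}. The view of such operators as instrumental variable regressions is developed in~\cite{HDG15}, and~\cite{Hu08} combines an instrument with an eigendecomposition to identify a misclassification matrix. Applied directly to a THS-HMM, the HMM methods among these work with exponentially many states.

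Local moment methods for loopy graphs are given in~\cite{CL14}. They rely on hidden variables with three conditionally independent observed views, which a non-root variable of a THS-HMM does not have in general. The method of~\cite{PYS17} creates more such variables by conditioning on those recovered at earlier steps, and is therefore sequential. Spectral methods for POMDPs~\cite{ALA16,SMKR26} learn a hidden chain driven by an {\em observed} input. Here the input is the parent, which is hidden and need not be Markov.

Minimax rates for a single two-state HMM are found in~\cite{AGN23}. Our lower bound likewise moves the parameters along a curve on which the dominant moments stay fixed. Replacing mixing arguments by martingales is familiar from linear system identification~\cite{SMTJR18}.

\section{The Model}

\paragraph{Probabilistic Model.} Let $V$ be the node set of a known rooted tree, and let $D=|V|$. We write $H_u$ for the set of nodes on the path from the root to $u$, and $d=\max_u|H_u|$. When a node $u$ is under discussion, $p$ is its parent and $g$ its grandparent.

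At time $t$, node $u$ has a hidden state $z_t^u\in[m]$, where $m\ge2$, and an observation $x_t^u$, which is a standard basis vector of $\R^n$. The vectors $z_t=(z_t^u)_{u\in V}$ form a Markov chain. Its kernel is the product over $u$ of the factors
\[
(T_a^u)_{j,i}=\P(z_{t+1}^u=j\mid z_t^u=i,\ z_{t+1}^p=a).
\]
Given all hidden states, the observations are independent, and $x_t^u$ is distributed as column $z_t^u$ of $O^u\in\R^{n\times m}$. The law of $z_1$ is arbitrary. In particular it may factor along the tree, as in~\cite{ZSCC15}, or be stationary.

To treat all nodes alike, we put two dummy nodes above the root. A dummy node has one state and one observation, and its own matrices and their estimates all equal the scalar $1$. We write $m_v\in\{1,m\}$ for the number of states of $v$.

\paragraph{Matrices.} The Kronecker product is $\otimes$, the pseudoinverse is $\dagger$, and $\sigma_k$ is the $k$-th largest singular value. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column.

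\paragraph{Samples and Co-occurrence Matrices.} The data are $N$ {\em windows} of three consecutive observation vectors. They are either independent copies of $(x_1,x_2,x_3)$, or the triples $(x_t,x_{t+1},x_{t+2})$, $1\le t\le N$, of a single sequence. For each node $u$, let $y^u=x_1^u\otimes x_2^p\otimes x_3^g$ and define
\[
P^u=\E\big[(x_2^u\otimes x_3^p)(y^u)^\top\big],\qquad
R^u=\E\big[(x_2^u\otimes x_3^u)(y^u)^\top\big],\qquad
F^u=\E\big[x_2^u\,(x_3^p\otimes y^u)^\top\big].
\]
The matrix $F^u$ has the same entries as $P^u$, rearranged. We write $\hat P^u,\hat R^u,\hat F^u$ for the corresponding averages over the $N$ windows.

\section{Algorithm}

We first describe the three ideas with exact moments.

\paragraph{Skewed Windows.} Put the variables of node $v$ at time $t$ in {\em layer} $t+|H_v|$. This is the wavefront order used for nested loops~\cite{Lamport74}. Both parents of a hidden variable now lie in the preceding layer, so we have a Markov chain
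\begin{equation}\label{eq:chain}
(z_1^u,\,z_2^p,\,z_3^g)\ \longrightarrow\ (z_2^u,\,z_3^p)\ \longrightarrow\ z_3^u .
\end{equation}
The two arrows depend only on the transition matrices of $u$ and $p$. The rest of the model affects these variables only through the law of the first triple.

\paragraph{Local Regression.} Let $B_i^u$ be the $m\times m_p$ matrix whose $a$-th column is $T_a^ue_i$, and let $B^u=\sum_i e_ie_i^\top\otimes B_i^u$. It follows from~\eqref{eq:chain} that
\[
P^u=(O^u\otimes O^p)\,\Gamma,\qquad R^u=(O^u\otimes O^u)\,B^u\,\Gamma
\]
with the same matrix $\Gamma$ (Lemma~\ref{lem:window}). Regressing $R^u$ on $P^u$ eliminates $\Gamma$. We do this after Product Projections. Given an orthonormal basis $\hat U^v\in\R^{n\times m}$ of the estimated range of each $O^v$, write
\[
[P]=(\hat U^u\otimes\hat U^p)^\top P\,(\hat U^u\otimes\hat U^p\otimes\hat U^g),\qquad
[R]=(\hat U^u\otimes\hat U^u)^\top R\,(\hat U^u\otimes\hat U^p\otimes\hat U^g),
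\]
and $\Theta^v=(\hat U^v)^\top O^v$. If $[P^u]$ has full row rank, then
\begin{equation}\label{eq:M}
[R^u][P^u]^\dagger=\sum_{i=1}^m\Theta^ue_ie_i^\top(\Theta^u)^{-1}\otimes L_i^u,
\qquad\text{where } L_i^u=\Theta^uB_i^u(\Theta^p)^{-1}.
\end{equation}

\paragraph{Slicing.} For an $m^2\times mm_p$ matrix $M$ and weights $w\in\C^{m\times m_p}$, define the $m\times m$ matrix
\[
M(w)=\sum_{k,l}w_{kl}\,(I\otimes e_k^\top)\,M\,(I\otimes e_l).
\]
If $M$ is the matrix in~\eqref{eq:M}, then $M(w)=\Theta^u\diag(\lambda_1(w),\dots,\lambda_m(w))(\Theta^u)^{-1}$, where $\lambda_i(w)=\sum_{k,l}w_{kl}(L_i^u)_{kl}$. The unknown matrix $\Theta^p$ affects only the eigenvalues. When these are distinct, the eigenvectors are the columns of $\Theta^u$ up to scale. The scale is fixed by the fact that the columns of $O^u$ sum to one.

\subsection{The Full Algorithm}

Algorithm~\ref{alg:obs} carries out these steps on empirical moments. Algorithm~\ref{alg:trans} in Appendix~\ref{app:trans} then reads off the remaining parameters. If a step is undefined, the output is arbitrary.

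\begin{algorithm}[h]
\caption{Observation Matrices by Local Regression}\label{alg:obs}
\begin{algorithmic}[1]
\STATE Input: the tree, the number of states $m$, $N$ windows, and a failure probability $\delta$.
\FOR{$u\in V$}
\STATE Let the columns of $\hat U^u$ be the top $m$ left singular vectors of $\hat F^u$.
\ENDFOR
\FOR{$u\in V$}
\STATE {\bf Regress.} Set $\hat M^u=[\hat R^u][\hat P^u]^\dagger$.
\STATE {\bf Slice.} Draw $\lceil\log_2(2D/\delta)\rceil$ independent points $w$, uniform on the unit sphere of $\C^{m\times m_p}$. Keep the one that maximizes the smallest distance between two of the $m$ eigenvalues of $\hat M^u(w)$. Let $v_1,\dots,v_m$ be the eigenvectors of this matrix.
\STATE {\bf Normalize.} Let $\hat\Theta^u$ have columns $\operatorname{Re}\big(v_i/(\one^\top\hat U^uv_i)\big)$. Output $\hat O^u=\hat U^u\hat\Theta^u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees}

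We make three assumptions, each of them local.

\begin{assumption}[Observation Rank]\label{as:obs}
$\sigma:=\min_{u}\sigma_m(O^u)>0$.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
For every $u$, $\gamma_u:=\min_{i\ne j}\|O^u(B_i^u-B_j^u)\|_F>0$.
\end{assumption}

\begin{assumption}[Window Rank]\label{as:win}
For every $u$, $\tau_u:=\sigma_{mm_p}(P^u)>0$.
\end{assumption}

Assumption~\ref{as:sep} asks that any two states of $u$ have different transition laws under at least one state of the parent. Assumption~\ref{as:win} is a condition on a matrix of rank at most $m^2$. The local condition number is
\begin{equation}\label{eq:kappa}
\kappa=\max_{u\in V}\Big(\frac{m^4}{\sigma^2\tau_u\gamma_u}+\frac{m^2}{\sigma^3\tau_u}\Big).
\end{equation}

We call the output {\em $\epsilon$-accurate} if, after relabeling the states of each node by one permutation,
\[
\|\hat O^u-O^u\|_F\le\epsilon\quad\text{and}\quad\|\hat T_a^u-T_a^u\|_1\le\epsilon\qquad\text{for all $u$ and $a$.}
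\]
The algorithm of~\cite{ZSCC15} also estimates the joint law $W^u$ of $(z_1^u,z_1^p)$ and the joint law $Q^u$ of $(z_2^u,z_2^p,z_1^u)$. We regard these as vectors. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and $C$ is a sufficiently large universal constant.

\begin{theorem}[Depth-Free Recovery]\label{thm:main}
Under Assumptions~\ref{as:obs}--\ref{as:win}, run Algorithms~\ref{alg:obs} and~\ref{alg:trans} on
\[
N\ \ge\ C\,\frac{\kappa^2}{\epsilon^2}\,\ln\frac D\delta
\]
independent windows. With probability at least $1-\delta$, the output is $\epsilon$-accurate and, under the same relabeling, $\|\hat W^u-W^u\|_1\le\epsilon$ and $\|\hat Q^u-Q^u\|_1\le\epsilon$ for all $u$. The running time is $O\big(D(N(n+m^5)+n^3)\big)$.
\end{theorem}

Running times count arithmetic operations, and an eigendecomposition of order $k$ is charged $O(k^3)$.

We now compare this with~\cite{ZSCC15}. Write $x_t^H=\bigotimes_{v\in H}x_t^v$. The conditions of that paper include Assumption~\ref{as:obs} and the {\em path-wise rank condition}: $\E[x_1^H(x_2^H)^\top]$ has rank $m^{|H|}$ for every path $H=H_u$. Its finite sample theorem~\cite[Theorem 2]{ZSCC15} requires, among other things, that $N$ be at least a constant times $\kappa_{\rm path}^2\epsilon^{-2}\ln(D/\delta)$, where
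\[
\kappa_{\rm path}^2=\frac{m^2}{\psi^6\sigma^{14}\pi_{\min}^4},\qquad
\psi=\min_u\sigma_{m^{|H_u|}}\big(\E[x_1^{H_u}(x_3^{H_u})^\top]\big),\qquad
\pi_{\min}=\min_{u,i}\P(z_2^u=i).
\]

\begin{theorem}[Comparison]\label{thm:compare}
The path-wise rank condition implies Assumptions~\ref{as:obs}--\ref{as:win}, and under it
\[
\kappa^2\le4\,m^{4-2d}\,\kappa_{\rm path}^2\qquad\text{and}\qquad\kappa_{\rm path}^2\ge m^{6d+6}.
\]
There are models that satisfy Assumptions~\ref{as:obs}--\ref{as:win} and violate the path-wise rank condition.
\end{theorem}

For a single sequence, the quantity that replaces $\tau_u$ can be read from the data.

\begin{theorem}[Single Sequence]\label{thm:single}
Under Assumptions~\ref{as:obs} and~\ref{as:sep}, run Algorithms~\ref{alg:obs} and~\ref{alg:trans} on the $N$ windows of one sequence with any initial law. Let $\hat\kappa$ be~\eqref{eq:kappa} with $\sigma_{mm_p}(\hat P^u)$ in place of $\tau_u$. With probability at least $1-\delta$, the following implication holds: if $N\ge C\hat\kappa^2\epsilon^{-2}\ln(D/\delta)$, then the output is $\epsilon$-accurate.
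\end{theorem}

The next statement uses only the parameters of individual nodes. It shows that no dependence on the depth is hidden in $\kappa$.

\begin{corollary}\label{cor:uniform}
Suppose that Assumption~\ref{as:obs} holds, and that every $T_a^u$ has entries at least $\alpha>0$ and smallest singular value at least $\beta>0$. Then on any tree and from any initial law, a single sequence with
\[
N\ \ge\ C\,\frac{m^8}{\sigma^{16}\alpha^6\beta^6\epsilon^2}\,\ln\frac D\delta
\]
windows gives an $\epsilon$-accurate output with probability at least $1-\delta$. So do $N$ independent windows, provided $\P(z_1^u=i)\ge\alpha$ for all $u$ and $i$.
\end{corollary}

For instance, on a path with $m,n,\sigma,\alpha,\beta,\epsilon,\delta$ fixed, we need $O(\log D)$ windows and $O(D\log D)$ time. The algorithm of~\cite{ZSCC15} needs at least $m^D$ windows.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal $c>0$ such that for every $D\ge3$, some tree with $D$ nodes has the following property. Let $\tau,\gamma,\epsilon\in(0,c]$ and $\delta\le1/4$. Consider the models on this tree with $m=n=2$, $\sigma\ge1/4$, $\min_u\tau_u\ge\tau$ and $\min_u\gamma_u\ge\gamma$. Suppose that on each of them an estimator, given $N$ independent windows, recovers all $O^u$ within $\epsilon$ in operator norm, up to column permutations, with probability at least $1-\delta$. Then
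\[
N\ \ge\ \frac{c}{\tau^2\gamma^2\epsilon^2}\,\ln\frac D\delta .
\]
\end{theorem}

On this class $\kappa=O(1/(\tau\gamma))$, so Theorem~\ref{thm:main} is minimax optimal there up to a universal constant. We do not claim that the powers of $m$ and $\sigma$ in~\eqref{eq:kappa} are optimal.

\begin{thebibliography}{99}
\small
\bibitem{AGN23} K.~Abraham, E.~Gassiat and Z.~Naulet. Fundamental limits for learning hidden Markov model parameters. {\em IEEE Trans. Inf. Theory}, 2023. arXiv:2106.12936.
\bibitem{AHK12} A.~Anandkumar, D.~Hsu and S.~Kakade. A method of moments for mixture models and hidden Markov models. {\em COLT}, 2012.
\bibitem{ALA16} K.~Azizzadenesheli, A.~Lazaric and A.~Anandkumar. Reinforcement learning of POMDPs using spectral methods. {\em COLT}, 2016.
\bibitem{BWX13} J.~Biesinger, Y.~Wang and X.~Xie. Discovering and mapping chromatin states using a tree hidden Markov model. {\em BMC Bioinformatics}, 14(Suppl 5), 2013.
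\bibitem{CL14} A.~Chaganty and P.~Liang. Estimating latent-variable graphical models using moments and likelihoods. {\em ICML}, 2014.
\bibitem{Chang96} J.~Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. {\em Math. Biosci.}, 137, 1996.
\bibitem{HKP24} H.~He, D.~Kressner and B.~Plestenjak. Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. {\em Numer. Algorithms}, 2024.
\bibitem{HDG15} A.~Hefny, C.~Downey and G.~Gordon. Supervised learning for dynamical system learning. {\em NIPS}, 2015.
\bibitem{HKZ12} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning hidden Markov models. {\em J. Comput. Syst. Sci.}, 78, 2012.
\bibitem{Hu08} Y.~Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. {\em J. Econometrics}, 144, 2008.
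\bibitem{Lamport74} L.~Lamport. The parallel execution of DO loops. {\em Commun. ACM}, 17, 1974.
\bibitem{LRA93} S.~Leurgans, R.~Ross and R.~Abel. A decomposition for three-way arrays. {\em SIAM J. Matrix Anal. Appl.}, 14, 1993.
\bibitem{MR06} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. {\em Ann. Appl. Probab.}, 16, 2006.
\bibitem{PYS17} S.~Park, E.~Yang and J.~Shin. Sequential local learning for latent graphical models. arXiv:1703.04082, 2017.
\bibitem{Pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.}, 22, 1994.
\bibitem{SMKR26} S.~Shaw, T.~Manderson, C.~Kessens and N.~Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.
\bibitem{SMTJR18} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. {\em COLT}, 2018.
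\bibitem{SS90} G.~W.~Stewart and J.-G.~Sun. {\em Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem{ZSCC15} C.~Zhang, J.~Song, K.~Chen and K.~Chaudhuri. Spectral learning of large structured HMMs for comparative epigenomics. {\em NIPS}, 2015. arXiv:1506.01744.
\end{thebibliography}

\appendix

\section{Recovering Transitions and Joint Laws}\label{app:trans}

By~\eqref{eq:M}, the transition matrices appear in the regression operator after a change of basis.

\begin{algorithm}[h]
\caption{Transition Matrices and Joint Laws}\label{alg:trans}
\begin{algorithmic}[1]
\STATE Input: the windows, and $\hat U^u,\hat M^u,\hat\Theta^u$ from Algorithm~\ref{alg:obs}. Let $J^v=(\hat\Theta^v)^{-1}(\hat U^v)^\top$, and let $\hat\E$ denote the average over windows.
\FOR{$u\in V$}
\STATE Set $\hat B^u=(\hat\Theta^u\otimes\hat\Theta^u)^{-1}\hat M^u(\hat\Theta^u\otimes\hat\Theta^p)$. Output $(\hat T_a^u)_{j,i}=\hat B^u_{(i,j),(i,a)}$.
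\STATE Output $\hat W^u=\hat\E[J^ux_1^u\otimes J^px_1^p]$ and $\hat Q^u=\hat\E[J^ux_2^u\otimes J^px_2^p\otimes J^ux_1^u]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Additional Notation}

Let $\calF_s$ be the $\sigma$-field generated by $z_1$ and by all $z_t^v,x_t^v$ with $t+|H_v|<s$. For a node $u$ and a time $t$, put
\[
\zeta_t^u=(z_t^u,z_{t+1}^p,z_{t+2}^g),\qquad y_t^u=x_t^u\otimes x_{t+1}^p\otimes x_{t+2}^g .
\]
These variables lie in layer $s=t+|H_u|$. Let $\mu_t^u$ be the conditional law of $\zeta_t^u$ given $\calF_s$. The first arrow of~\eqref{eq:chain} is the $mm_p\times mm_pm_g$ matrix
\[
A^u_{(i,a),(k,b,l)}=(T_b^u)_{i,k}\,(T_l^p)_{a,b}.
\]
For a law $\mu$ on triples, let $\Gamma^u(\mu)=A^u\diag(\mu)(O^u\otimes O^p\otimes O^g)^\top$.

For independent windows, let $\bar\mu^u$ be the law of $\zeta_1^u$. For a single sequence, let $\bar\mu^u=\frac1N\sum_{t=1}^N\mu_t^u$, which is random. In both cases define
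\begin{equation}\label{eq:bar}
\bar P^u=(O^u\otimes O^p)\,\Gamma^u(\bar\mu^u),\qquad
\bar R^u=(O^u\otimes O^u)\,B^u\,\Gamma^u(\bar\mu^u).
\end{equation}
Let $\bar F^u$ be $\bar P^u$ rearranged in the shape of $F^u$. Put $\bar\tau_u=\sigma_{mm_p}(\bar P^u)$, and let $\bar\kappa$ be~\eqref{eq:kappa} with $\bar\tau_u$ in place of $\tau_u$. Note that $\sigma\le1$ and $\bar\tau_u\le1$. We drop the index $u$ when the node is clear.

\section{Main Lemmas}

\subsection{Skewed Window Lemma}

\begin{lemma}\label{lem:window}
For every node $u$ and time $t$, with $s=t+|H_u|$,
\begin{align*}
\E\big[(x_{t+1}^u\otimes x_{t+2}^p)(y_t^u)^\top\mid\calF_s\big]&=(O^u\otimes O^p)\,\Gamma^u(\mu_t^u),\\
\E\big[(x_{t+1}^u\otimes x_{t+2}^u)(y_t^u)^\top\mid\calF_s\big]&=(O^u\otimes O^u)\,B^u\,\Gamma^u(\mu_t^u).
\end{align*}
In particular, for independent windows, $\bar P^u=P^u$, $\bar R^u=R^u$ and $\bar\kappa=\kappa$.
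\end{lemma}

\begin{proof}
List $z_1$ first. Then list the remaining variables layer by layer, with hidden variables before observed ones in each layer. This is a topological order of the Bayesian network. So given $\calF_{s'}$, the hidden variables of layer $s'$ with time at least $2$ are independent, and each follows its transition law.

The pair $(z_{t+1}^u,z_{t+2}^p)$ lies in layer $s+1$, and its parents are the coordinates of $\zeta_t^u$. Its law given $\calF_{s+1}$ is therefore column $\zeta_t^u$ of $A$. Hence, given $\calF_s$, the joint law of this pair and $\zeta_t^u$ is $A\diag(\mu_t)$. The variable $z_{t+2}^u$ lies in layer $s+2$ and has this pair as its parents. So the joint law of $(z_{t+1}^u,z_{t+2}^u)$ and $\zeta_t^u$ is $BA\diag(\mu_t)$.

The observations in each formula belong to distinct hidden variables in layers at least $s$. Given $\calF_s$ and all hidden variables, they are independent and follow their observation matrices. This gives both formulas. For the last claim, take $t=1$ and use that $\Gamma^u$ is linear.
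\end{proof}

\subsection{Window Rank Lemma}

\begin{lemma}\label{lem:rank}
For every node $u$,
\begin{align}
\bar\tau_u&\ge\sigma_m(O^u)^2\,\sigma_{m_p}(O^p)^2\,\sigma_{m_g}(O^g)\;\sigma_{mm_p}\big(A^u\diag(\bar\mu^u)\big),\label{eq:tau}\\
A^u(A^u)^\top&=\sum_b T_b^u(T_b^u)^\top\otimes\sum_l(T_l^pe_b)(T_l^pe_b)^\top,\label{eq:gram}\\
\sigma_{mm_p}(A^u)&\ge\min_b\sigma_m(T_b^u)\cdot\min_l\sigma_{m_p}(T_l^p).\label{eq:A}
\end{align}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:tau} follows from~\eqref{eq:bar}, since singular values multiply under Kronecker products. Identity~\eqref{eq:gram} is the definition of $A^u$, summed over $k$. In~\eqref{eq:gram}, bound each $T_b^u(T_b^u)^\top$ below by $\min_b\sigma_m(T_b^u)^2I$ in the semidefinite order. The second factors then sum to $\sum_lT_l^p(T_l^p)^\top$, which gives~\eqref{eq:A}.
\end{proof}

\section{Finite Sample Analysis}

This section treats both sampling schemes together. Assumptions~\ref{as:obs} and~\ref{as:sep} are in force.

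\subsection{Moment Concentration}

Let $\eta=\sqrt{72\ln(60D/\delta)/N}$. Let $\calE$ be the event that, for all $u$,
\[
\|\hat P^u-\bar P^u\|_F\le\eta,\qquad\|\hat R^u-\bar R^u\|_F\le\eta,\qquad\|\one^\top(\hat F^u-\bar F^u)\|\le\eta .
\]
For independent windows, $\calE$ also requires that $\hat\E[x_1^u\otimes x_1^p]$ and $\hat\E[x_2^u\otimes x_2^p\otimes x_1^u]$ be within $\eta$ of their means in Euclidean norm.

\begin{lemma}\label{lem:conc}
$\P(\calE)\ge1-\delta/2$.
\end{lemma}

\begin{proof}
There are at most $5D$ differences to bound. Each is an average of $N$ terms of norm at most $2$, because each term is an indicator array minus a probability array. For independent windows, the terms are independent and centered. For a single sequence, term $t$ is $\calF_{s+3}$-measurable, where $s=t+|H_u|$, and it has mean zero given $\calF_s$ by Lemma~\ref{lem:window}.

In both cases, the terms with $t$ in a fixed residue class modulo $3$ are martingale differences. By Theorem~\ref{thm:pinelis}, their sum has norm above $N\eta/3$ with probability at most $2e^{-N\eta^2/72}=\delta/(30D)$. A union bound over at most $15D$ sums finishes the proof.
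\end{proof}

In Lemmas~\ref{lem:sub}, \ref{lem:reg}, \ref{lem:eig} and~\ref{lem:final} we assume that
\begin{equation}\label{eq:small}
\calE\text{ holds}\qquad\text{and}\qquad\bar\kappa\eta\le10^{-3}.
\end{equation}
In particular, $\eta\le10^{-3}\bar\tau_u$ for every $u$.

\subsection{Subspace Concentration}

Part (3) below shows that normalizing by coordinate sums costs no factor of $n$.

\begin{lemma}\label{lem:sub}
Under~\eqref{eq:small}, the following hold at every node.

(1) Every $v\in\range(O)$ satisfies $\|(I-\hat U\hat U^\top)v\|\le(2\eta/\bar\tau)\|v\|$ and $\|\hat U^\top v\|\ge0.9\|v\|$. The columns of $\Theta$ have norm at most $1$, and $\|\Theta\|\le\sqrt m$, $\|\Theta^{-1}\|\le2/\sigma$.

(2) $[\hat P]$ has full row rank, and $\|[\hat P]^\dagger\|\le2/\bar\tau$.

(3) Every entry of $\one^\top\hat U\Theta$ is within $\nu:=6\sqrt m\,\eta/(\sigma\bar\tau)$ of $1$.
\end{lemma}

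\begin{proof}
(1) Since $\bar\tau>0$, the range of $\bar P$ is $\range(O^u\otimes O^p)$. For unit vectors $v\in\range(O^u)$ and $v'\in\range(O^p)$ we get
\[
\|v^\top\bar F\|=\|(v^\top\otimes I)\bar P\|_F\ge\|(v\otimes v')^\top\bar P\|\ge\bar\tau .
\]
By~\eqref{eq:bar}, $\range(\bar F)\subseteq\range(O^u)$. So the two ranges are equal and $\sigma_m(\bar F)\ge\bar\tau$. By Weyl's inequality, $\|(I-\hat U\hat U^\top)\hat F\|=\sigma_{m+1}(\hat F)\le\eta$, and hence $\|(I-\hat U\hat U^\top)\bar F\|\le2\eta$. Writing $v=\bar F\bar F^\dagger v$ gives the first bound. The second follows by Pythagoras. The claims about $\Theta=\hat U^\top O$ follow from it and from the fact that the columns of $O$ are probability vectors.

(2) Let $U^v$ be an orthonormal basis of $\range(O^v)$. Then $\bar P=(U^u\otimes U^p)X(U^u\otimes U^p\otimes U^g)^\top$ for a matrix $X$ with $mm_p$ rows and $\sigma_{mm_p}(X)=\bar\tau$. By (1), each square matrix $(\hat U^v)^\top U^v$ has singular values at least $0.9$. Therefore $\sigma_{mm_p}([\hat P])\ge0.9^5\bar\tau-\eta\ge\bar\tau/2$.

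(3) Let $b^\top=\one^\top\Theta^{-1}$, so $\|b\|\le2\sqrt m/\sigma$. We have $(\one^\top-b^\top\hat U^\top)O=0$, and so $(\one^\top-b^\top\hat U^\top)\bar F=0$. Let $\Xi=\hat U^\top\hat F$. The singular value decomposition of $\hat F$ gives $\hat F\Xi^\dagger=\hat U$ and $\|\Xi^\dagger\|=1/\sigma_m(\hat F)\le2/\bar\tau$. Thus
\[
\one^\top\hat U-b^\top=(\one^\top-b^\top\hat U^\top)\hat F\,\Xi^\dagger=(\one^\top-b^\top\hat U^\top)(\hat F-\bar F)\,\Xi^\dagger .
\]
On $\calE$ this has norm at most $(1+2\sqrt m/\sigma)\,2\eta/\bar\tau\le\nu$. Now multiply by a column of $\Theta$.
\end{proof}

\subsection{Regression Concentration}

Let $L=\sum_ie_ie_i^\top\otimes L_i$, with $L_i$ as in~\eqref{eq:M}. We measure the error of $\hat M$ in the basis $\Theta=\Theta^u$, by setting
\[
Z=(\Theta^{-1}\otimes I)\,\hat M\,(\Theta\otimes I)-L .
\]

\begin{lemma}\label{lem:reg}
Under~\eqref{eq:small}, at every node $u$,
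\[
\|Z\|_F\le\rho:=\frac{12\,m\,\eta}{\sigma^2\bar\tau_u},\qquad\min_{i\ne j}\|L_i-L_j\|_F\ge\frac{\gamma_u}{2\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $M=(\Theta\otimes I)L(\Theta^{-1}\otimes I)=(\Theta\otimes\Theta)B(\Theta\otimes\Theta^p)^{-1}$. By~\eqref{eq:bar}, $[\bar R]=M[\bar P]$. Since $[\hat P][\hat P]^\dagger=I$, we have $\hat M-M=([\hat R-\bar R]-M[\hat P-\bar P])[\hat P]^\dagger$. Hence
\[
Z=\Big((\Theta^{-1}\otimes I)[\hat R-\bar R]-L(\Theta^{-1}\otimes I)[\hat P-\bar P]\Big)\,[\hat P]^\dagger\,(\Theta\otimes I).
\]
The columns of $\Theta B_i$ are convex combinations of those of $\Theta$. So $\|L\|=\max_i\|L_i\|\le2\sqrt m/\sigma$, and Lemma~\ref{lem:sub} gives
\[
\|Z\|_F\le\frac2\sigma\Big(1+\frac{2\sqrt m}\sigma\Big)\eta\cdot\frac2{\bar\tau}\cdot\sqrt m\le\rho .
\]
For the second claim, Lemma~\ref{lem:sub}(1) gives
\[
\sqrt m\,\|L_i-L_j\|_F\ge\|(L_i-L_j)\Theta^p\|_F=\|\hat U^\top O(B_i-B_j)\|_F\ge0.9\,\gamma_u .\qedhere
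\]
\end{proof}

\subsection{Accuracy of Slicing}

Call a draw $w$ {\em good} if $|\lambda_i(w)-\lambda_j(w)|\ge\|L_i-L_j\|_F/m^2$ for all $i\ne j$. Let $\calE'$ be the event that there is a good draw at every node at which the $L_i$ are defined.

\begin{lemma}\label{lem:good}
$\P(\calE')\ge1-\delta/2$.
\end{lemma}

\begin{proof}
Condition on the data, which fixes the $L_i$. Let $q=mm_p$. If $w$ is uniform on the unit sphere of $\C^q$ and $v$ is a unit vector, then $|\langle w,v\rangle|^2$ has the $\mathrm{Beta}(1,q-1)$ law. So
\[
\P\big(|\langle w,v\rangle|<m^{-2}\big)=1-(1-m^{-4})^{q-1}\le m^{-2}.
\]
There are fewer than $m^2/2$ pairs, so each draw is good with probability at least $1/2$. All draws at a node fail with probability at most $\delta/(2D)$.
\end{proof}

\begin{lemma}\label{lem:eig}
Assume~\eqref{eq:small} and $\calE'$. At every node, after a permutation of its columns, $\hat\Theta=\Theta S$ for a real matrix $S$ with
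\[
\Big(\sum_{i=1}^m\|(S-I)e_i\|_1^2\Big)^{1/2}\le\xi:=300\,\bar\kappa\eta .
\]
\end{lemma}

\begin{proof}
Put $\omega=\gamma_u/(2m^{5/2})$. Then $\sqrt m\,\rho/\omega\le24\bar\kappa\eta$, and in particular $\rho\le\omega/10$. For every unit $w$,
\[
\Theta^{-1}\hat M(w)\Theta=\Lambda(w)+Z(w),\qquad\Lambda(w)=\diag(\lambda_1(w),\dots,\lambda_m(w)).
\]
The slices of $Z$ partition its entries, so $\|Z(w)\|_F\le\rho$ by the Cauchy--Schwarz inequality.

{\em 1. Eigenvalues.} For a good draw, the $\lambda_i$ are at least $\omega$ apart by Lemma~\ref{lem:reg}. By Theorem~\ref{thm:bf}, the eigenvalues of $\hat M(w)$ are then at least $\omega-2\rho$ apart. The draw kept by the algorithm therefore also has this last property. Fix that draw.

Each of its $m$ eigenvalues is within $\rho$ of some $\lambda_i$. No two are within $\rho$ of the same $\lambda_i$, because $\omega-2\rho>2\rho$. So we can number them $\hat\lambda_1,\dots,\hat\lambda_m$ with $|\hat\lambda_i-\lambda_i|\le\rho$. For $j\ne i$ this gives $|\hat\lambda_i-\lambda_j|\ge\omega-3\rho\ge0.7\,\omega$.

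{\em 2. Eigenvectors.} Write $\Theta^{-1}v_i=\theta e_i+r_i$, where $\theta\in\C$ and $r_i$ vanishes in coordinate $i$. The eigenvector equation is $(\hat\lambda_iI-\Lambda(w))\Theta^{-1}v_i=Z(w)\Theta^{-1}v_i$. Its coordinates other than $i$ give
\[
0.7\,\omega\,\|r_i\|\le|\theta|\,\|Z(w)e_i\|+\rho\|r_i\| .
\]
Hence $\theta\ne0$. The output does not depend on the scale of $v_i$, so we take $\theta=1$. Then $\|r_i\|\le2\|Z(w)e_i\|/\omega$, and
\[
\Big(\sum_i\|r_i\|_1^2\Big)^{1/2}\le\frac{2\sqrt m\,\rho}{\omega}\le48\,\bar\kappa\eta .
\]

{\em 3. Normalization.} Note that $\sqrt m\,\nu\le6\bar\kappa\eta$. By Lemma~\ref{lem:sub}(3), $\one^\top\hat Uv_i=1+h_i$ with $|h_i|\le\nu+2\|r_i\|_1\le1/2$. As $\Theta$ is real, $\hat\Theta=\Theta S$ with $Se_i=\operatorname{Re}\big((e_i+r_i)/(1+h_i)\big)$. Therefore
\[
\|(S-I)e_i\|_1\le\frac{\|r_i-h_ie_i\|_1}{|1+h_i|}\le2\nu+6\|r_i\|_1 .
\]
Taking the Euclidean norm over $i$ gives at most $(12+288)\bar\kappa\eta$.
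\end{proof}

\section{Putting Everything Together -- Proofs of the Upper Bounds}

\begin{lemma}\label{lem:final}
Assume~\eqref{eq:small} and $\calE'$. Then the output is $62\xi$-accurate. For independent windows, the $\ell_1$ errors of all $\hat W^u$ and $\hat Q^u$ are also at most $62\xi$.
\end{lemma}

\begin{proof}
Order the columns of each $\hat\Theta^v$ as in Lemma~\ref{lem:eig}, so that $\hat\Theta^v=\Theta^vS^v$. This relabels the states of $v$ in the same way in all outputs.

(1) We have $\hat O-O=\hat U\hat U^\top O(S-I)-(I-\hat U\hat U^\top)O$. Since $\|Ov\|\le\|v\|_1$ for every $v$, Lemmas~\ref{lem:sub} and~\ref{lem:eig} give
\[
\|\hat O-O\|_F\le\xi+2\sqrt m\,\eta/\bar\tau\le2\xi .
\]

(2) By the definition of $Z$,
\[
\hat B=(S^u\otimes S^u)^{-1}(B+Z')(S^u\otimes S^p),\qquad Z'=\big(I\otimes(\Theta^u)^{-1}\big)\,Z\,(I\otimes\Theta^p).
\]
A column of $Z'$ has $m^2$ entries and Euclidean norm at most $2\rho/\sigma$. So $\|Z'\|_1\le2m\rho/\sigma\le24\bar\kappa\eta\le\xi$. Next, $\|S^v-I\|_1\le\xi\le1/2$, and so $\|(S^v)^{-1}-I\|_1\le2\xi$. The norm $\|\cdot\|_1$ is submultiplicative under both matrix and Kronecker products, and $\|B\|_1=1$. Expanding the five factors gives
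\[
\|\hat B-B\|_1\le(1+2\xi)^5-1\le62\xi .
\]
Each column of $\hat T_a-T_a$ is part of a column of $\hat B-B$.

(3) For independent windows, $\E[x_2^u\otimes x_2^p\otimes x_1^u]=(O^u\otimes O^p\otimes O^u)Q$. Hence $\hat Q=(S^u\otimes S^p\otimes S^u)^{-1}(Q+q)$, where $\|q\|_1\le m^{3/2}(2/\sigma)^3\eta\le8\bar\kappa\eta$ on $\calE$. The same expansion bounds $\|\hat Q-Q\|_1$. The argument for $\hat W$ is identical, with one factor fewer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\bar\kappa=\kappa$. By Lemmas~\ref{lem:conc} and~\ref{lem:good}, $\calE\cap\calE'$ has probability at least $1-\delta$. If $C$ is large enough, then $\kappa\eta\le10^{-5}\epsilon$. So~\eqref{eq:small} holds and $62\xi\le\epsilon$, and Lemma~\ref{lem:final} applies.

It remains to count the operations at one node. The matrix $\hat F$ has at most $N$ nonzero entries, and at most $n$ in each column. After radix sorting them by column, we form $\hat F\hat F^\top$ in time $O(Nn+n^2)$ and obtain $\hat U$ in time $O(n^3)$. Each window contributes a Kronecker product of at most five vectors of length $m$ to each projected moment, for a total of $O(Nm^5)$. All other steps cost $O(m^7+m^4\ln(D/\delta)+nm^2+Nm^3)$. This is within the stated bound because $N\ge m^4\ln(D/\delta)$.
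\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Work on $\calE\cap\calE'$, and suppose that $N$ satisfies the stated inequality. Then $\hat\kappa\eta\le10^{-5}\epsilon$, so $\eta\le\sigma_{mm_p}(\hat P^u)/2$ for every $u$. Weyl's inequality gives $\bar\tau_u\ge\sigma_{mm_p}(\hat P^u)/2$. Hence $\bar\kappa\le2\hat\kappa$, and Lemma~\ref{lem:final} applies with $62\xi\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For $t\ge2$, the coordinates of $\zeta_t^u$ are independent given $\calF_{t+|H_u|}$, and each follows a transition law. So all entries of $\mu_t^u$ are at least $\alpha^3$. For a single sequence, all entries of $\bar\mu^u$ are therefore at least $\alpha^3/2$. For independent windows, the same argument applies to $z_2^p$ and $z_3^g$, while $z_1^u$ is $\calF_{1+|H_u|}$-measurable. This gives $\bar\mu^u(k,b,l)\ge\alpha^2\,\P(z_1^u=k)\ge\alpha^3$.

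In both cases Lemma~\ref{lem:rank} gives $\bar\tau_u\ge\sigma^5\beta^2\alpha^3/2$. Also $\gamma_u\ge\sigma\beta$. Thus $\bar\kappa\le4m^4/(\sigma^8\alpha^3\beta^3)$ almost surely, and we conclude by Lemmas~\ref{lem:conc}, \ref{lem:good} and~\ref{lem:final}.
\end{proof}

\section{Comparison with the Path-wise Condition -- Proof of Theorem~\ref{thm:compare}}

Fix $u$. Let $H=H_u$ and $O^H=\bigotimes_{v\in H}O^v$. Since $H$ is closed under taking parents, $(z_t^H)$ is a Markov chain. Call its transition matrix $T^H$ and its initial law $\pi^H$. Then $\E[x_2^H(x_1^H)^\top]=O^HT^H\diag(\pi^H)(O^H)^\top$. So the path-wise rank condition implies that $O^H$ has full column rank and that $T^H$ and $\diag(\pi^H)$ are invertible. It follows that the joint law $X=(T^H)^2\diag(\pi^H)$ of $(z_3^H,z_1^H)$ is invertible, and that
\[
P_{3,1}:=\E[x_3^H(x_1^H)^\top]=O^HX(O^H)^\top
\]
has rank $m^{|H|}$. Thus $\sigma>0$ and $\psi>0$.

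\begin{lemma}\label{lem:compare}
Under the path-wise rank condition, for every $u$,
\[
\text{(1)}\ \ \psi\le\min(m^{-d},\sigma),\qquad
\text{(2)}\ \ \tau_u\ge\frac{\sigma^5\psi}{m\,m_p^{3/2}},\qquad
\text{(3)}\ \ \gamma_u\ge m_p^{3/2}\,\psi .
\]
\end{lemma}

\begin{proof}
(1) The nuclear norm of $P_{3,1}$ is at most the sum of its entries, which is $1$. So $m^{|H|}\psi\le1$. The matrix $X(O^H)^\top$ is also a probability table, so its operator norm is at most $1$. Hence $\psi\le\prod_{v\in H}\sigma_m(O^v)\le\sigma_m(O^u)$. Both bounds hold for every $u$, which proves (1).

Before proving (2) and (3) we make two observations. First, every function $\varphi$ on $[m]^H$ satisfies
\begin{equation}\label{eq:gain}
\|O^HX\varphi\|\ge\psi\|\varphi\|_\infty,\qquad\|X^\top\varphi\|_1\ge\psi\|\varphi\|_\infty .
\end{equation}
To see this, write $\varphi=(O^H)^\top v$ with $v\in\range(O^H)$, and note that $\|\varphi\|_\infty\le\|v\|$. The row and column spaces of $P_{3,1}$ both equal $\range(O^H)$. So $O^HX\varphi=P_{3,1}v$ and $O^HX^\top\varphi=P_{3,1}^\top v$ have norm at least $\psi\|v\|$. Finally, $\|O^HX^\top\varphi\|\le\|X^\top\varphi\|_1$.

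Second, consider $\tilde z=(z_3^{H\setminus\{u\}},z_2^u)$, the state of the path just before $u$ is updated at time $3$. Let $Y$ be the joint law of $(\tilde z,z_1^H)$. Then $X=KY$, where $K$ is the column-stochastic matrix that updates $u$. It is block diagonal, with one block $T_a^u$ for each configuration of $H\setminus\{u\}$ in which $p$ has state $a$. Both $K$ and $Y$ are invertible, because $X$ is.

(2) Let $f\in\R^{mm_p}$ be a function of $(z_2^u,z_3^p)$, and let $\tilde f$ be the same function viewed as a function of $\tilde z$. Choose $\varphi$ with $K^\top\varphi=\tilde f$. Then $\|\varphi\|_\infty\ge\|f\|_\infty$ and $X^\top\varphi=Y^\top\tilde f$. As in Lemma~\ref{lem:window}, $\E[f(z_2^u,z_3^p)\mid z_1,\zeta_1^u]=(A^\top f)(\zeta_1^u)$. Let $\mu$ be the law of $\zeta_1^u$. By~\eqref{eq:gain} and Jensen's inequality,
\[
\psi\|f\|_\infty\le\|Y^\top\tilde f\|_1=\E\,\big|\E[f(z_2^u,z_3^p)\mid z_1^H]\big|\le\E\,\big|(A^\top f)(\zeta_1^u)\big|=\|\diag(\mu)A^\top f\|_1 .
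\]
Passing to Euclidean norms gives $\sigma_{mm_p}(A\diag(\mu))\ge\psi/(mm_p\sqrt{m_g})$. Now use $m_g\le m_p$ and~\eqref{eq:tau}.

(3) Fix $i\ne j$ and a state $a$ of $p$, and let $q_a=\P(z_3^p=a)$. Let $\chi$ be a configuration of $H\setminus\{u\}$ in which $p$ has state $a$. Choose $\varphi$ with $Y\varphi=e_\chi\otimes(e_i-e_j)$. Row $(\chi,i)$ of $Y$ is nonnegative and sums to at most $q_a$, so $\|\varphi\|_\infty\ge1/q_a$. Moreover,
\[
O^HX\varphi=O^{H\setminus\{u\}}e_\chi\otimes O^uT_a^u(e_i-e_j),
\]
and the first factor has norm at most $1$. By~\eqref{eq:gain}, $\|O^uT_a^u(e_i-e_j)\|\ge\psi/q_a$. Square this and sum over $a$. By convexity, $\sum_aq_a^{-2}\ge m_p^3$, which proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Lemma~\ref{lem:compare} gives $\tau_u\gamma_u\ge\sigma^5\psi^2/m$ and $\tau_u\ge\sigma^5\psi/m^{5/2}$. So Assumptions~\ref{as:sep} and~\ref{as:win} hold. Using $\psi\le\sigma$,
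\[
\kappa\le\frac{m^5}{\sigma^7\psi^2}+\frac{m^{9/2}}{\sigma^8\psi}\le\frac{2m^5}{\sigma^7\psi^2}.
\]
Since $\pi_{\min}\le1/m$, we have $\kappa_{\rm path}^2\ge m^6\sigma^{-14}\psi^{-6}\ge m^{6d+6}$. Therefore $\kappa^2/\kappa_{\rm path}^2\le4m^4\psi^2\le4m^{4-2d}$. A model that separates the two sets of assumptions is given in Section~\ref{sec:family}.
\end{proof}

\section{The Lower Bound -- Proof of Theorem~\ref{thm:lower}}

\subsection{A Family of Binary Models}\label{sec:family}

The tree has a root $r$, whose only child $p$ has $D-2$ children, all leaves. In this section, states and observations are written as $\pm1$. The vector $z_1$ is uniform. The nodes $r$ and $p$ are observed exactly, and $z_{t+1}^r=z_t^r$. The node $p$ follows one of two rules:
\[
\text{(I)}\quad z_{t+1}^p=-z_t^p,\qquad\qquad\text{(II)}\quad z_{t+1}^p=z_t^p\,z_{t+1}^r .
\]
A leaf $u$ has nonnegative parameters $(\lambda,f,c_+,c_-)$, with $\lambda\in[1/4,1/2]$ and $f+c_\pm\le1$. They specify
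\[
\E[x_t^u\mid z_t^u]=\lambda z_t^u,\qquad\E[z_{t+1}^u\mid z_t^u=k,\ z_{t+1}^p=a]=fa+c_ak .
\]

Under either rule, $\zeta_1^v$ is uniform for every node $v$. The transition matrices of $r$ and $p$ are permutations. So $\tau_r,\tau_p\ge1/4$ by Lemma~\ref{lem:rank}, and $\gamma_r,\gamma_p\ge\sqrt2$. At a leaf, $O^u$ has singular values $1$ and $\lambda$. The definition of $\gamma_u$ and~\eqref{eq:tau} give
\begin{equation}\label{eq:leaf}
\gamma_u\ge\tfrac14\max(c_+,c_-),\qquad\tau_u\ge\tfrac1{128}\,\sigma_4(A^u).
\end{equation}
Under rule (I) with $f=0$, the matrix $T_a^u$ has singular values $1$ and $c_a$. So $\sigma_4(A^u)\ge\min(c_+,c_-)$ by~\eqref{eq:A}. Under rule (II), identity~\eqref{eq:gram} reads $A^u(A^u)^\top=\big(\sum_bT_b^u(T_b^u)^\top\big)\otimes I$. In the basis $(1,\pm1)/\sqrt2$, the first factor is $\diag(2,\,2f^2+c_+^2+c_-^2)$. So $\sigma_4(A^u)\ge f$.

In particular, take rule (II) with $f=c_+=1/4$ and $c_-=0$. Assumptions~\ref{as:obs}--\ref{as:win} hold. But $T_-^u$ is singular, so the matrix $K$ in the proof of Lemma~\ref{lem:compare} is singular, and the path-wise rank condition fails. This is the model promised in Theorem~\ref{thm:compare}.

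\subsection{Indistinguishable Leaves}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\tau'=128\tau$, $\gamma'=128\gamma$ and $s=1+9\epsilon$. If $c$ is small enough, then $\tau',\gamma'\le1/8$ and $s\le2$. A {\em standard} leaf has $\lambda=1/2$, and its other parameters depend on the case:
\begin{itemize}
\item if $\tau\le\gamma$, use rule (I) and $(f,c_+,c_-)=(0,\tau',\gamma')$;
\item if $\tau>\gamma$, use rule (II) and $(f,c_+,c_-)=(\tau',\gamma',\gamma')$.
\end{itemize}
An {\em altered} leaf has parameters $(\lambda/s,\ sf,\ s^2c_+,\ s^2c_-)$. In model $0$ all leaves are standard. In model $k$, for $1\le k\le D-2$, only leaf $k$ is altered. By~\eqref{eq:leaf} and the bounds after it, all these models belong to the class in the theorem.

Condition on the sequences of $r$ and $p$, and write $a_t=z_t^p$. The leaves are then independent. The law of the three observations at a leaf is determined by seven moments:
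\begin{gather*}
\E x_1=0,\qquad\E x_2=\lambda fa_2,\qquad\E x_3=\lambda fa_3+\lambda fc_{a_3}a_2,\\
\E x_1x_2=\lambda^2c_{a_2},\qquad\E x_2x_3=\lambda^2f^2a_2a_3+\lambda^2c_{a_3},\qquad\E x_1x_3=\lambda^2c_{a_2}c_{a_3},\\
\E x_1x_2x_3=\lambda^3fc_{a_2}a_3 .
\end{gather*}
Altering a leaf preserves $\lambda f$ and $\lambda^2c_\pm$. So only $\E x_3$ and $\E x_1x_3$ change, by $(s^2-1)\lambda fc_{a_3}$ and $(s^2-1)\lambda^2c_{a_2}c_{a_3}$ in absolute value.

Under rule (I) we have $f=0$ and $a_3=-a_2$, so $c_{a_2}c_{a_3}=\tau'\gamma'$. Under rule (II) we have $fc_{a_3}=\tau'\gamma'$ and $c_{a_2}c_{a_3}\le\tau'\gamma'$. In both cases, each of the eight outcome probabilities changes by $O(\epsilon\tau\gamma)$. Each of them is at least $4^{-3}$, because $\lambda\le1/2$. So the $\chi^2$ divergence of the altered law from the standard law is $O(\epsilon^2\tau^2\gamma^2)$. Let $\P_k$ be the law of the data under model $k$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
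\begin{equation}\label{eq:kl}
\mathrm{KL}(\P_k\,\|\,\P_0)=O(N\epsilon^2\tau^2\gamma^2).
\end{equation}

Under either order of the columns, the standard and altered observation matrices differ by at least $(s-1)/(2s)>2\epsilon$ in operator norm. So the events $\mathcal A_k$ that the estimate is correct for model $k$ are disjoint. Since $\P_0(\mathcal A_0)\ge1-\delta$, some $k\ge1$ has $\P_0(\mathcal A_k)\le\delta/(D-2)$, while $\P_k(\mathcal A_k)\ge3/4$. By the data processing inequality,
\[
\mathrm{KL}(\P_k\,\|\,\P_0)\ge\frac34\ln\frac{D-2}\delta-\ln2\ge\frac14\ln\frac{D-2}\delta\ge\frac18\ln\frac D\delta .
\]
Together with~\eqref{eq:kl}, this proves the theorem.
\end{proof}

\section{Perturbation and Concentration Lemmas}

The first two results are standard; see~\cite{SS90}.

\begin{theorem}[Weyl]
For matrices $X$ and $Z$ of the same size and every $k$, $|\sigma_k(X+Z)-\sigma_k(X)|\le\|Z\|$.
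\end{theorem}

\begin{theorem}[Bauer--Fike]\label{thm:bf}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ and $Z$ be complex matrices with $\|Z\|\le\rho$. Every eigenvalue of $\Lambda+Z$ lies in a closed disc of radius $\rho$ around some $\lambda_i$. If these $m$ discs are disjoint, then each contains exactly one eigenvalue, counted with multiplicity.
\end{theorem}

\begin{theorem}[{Pinelis~\cite[Theorem 3.5]{Pinelis94}}]\label{thm:pinelis}
Let $Y_1,\dots,Y_k$ be martingale differences in a Euclidean space, with $\|Y_j\|\le b$ almost surely. Then for every $r>0$,
\[
\P\Big(\Big\|\sum_{j=1}^kY_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2kb^2}\Big).
\]
\end{theorem}

\end{document}
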